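\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Impossibility Theorem for the\\ Assignment Problem with Uniform Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random assignment problem with uniform preferences, $n$ agents agree on an order of $n$ objects and differ only in where they are indifferent. Sethuraman and Ye proved that, for $n \geq 4$, no mechanism on this domain is strategyproof, is ordinally efficient, and treats equals equally. We give a shorter proof. Only two agents ever change their reports, no assignment matrix has to be computed, and all $n \geq 4$ are handled at once: the contradiction comes from applying $1/n < 1/(n-1)$ twice at a single profile. We also give a direct proof of their companion result that, for $n \geq 3$, ex post efficiency and envy-freeness are incompatible with weak strategyproofness on this domain.
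\end{abstract}

\section{Introduction}

The assignment problem asks how $n$ indivisible objects should be shared among $n$ agents, one to each, without the use of money. Lotteries make it possible to treat the agents fairly, and one would like the lottery to be efficient and hard to manipulate as well. The two standard mechanisms each achieve part of this. Random Priority (RP) is strategyproof but may fail ordinal efficiency, while Probabilistic Serial (PS) is ordinally efficient but may be manipulated. Bogomolnaia and Moulin~\cite{BM01} showed that a compromise is unavoidable: with four or more agents and arbitrary strict preferences, strategyproofness and ordinal efficiency cannot be combined with equal treatment of equals.

The conflict disappears when the objects are time slots, each agent strictly prefers earlier slots up to a private deadline, and later slots are worthless. There PS has all three properties~\cite{BM02,CM01}. Sethuraman and Ye~\cite{SY} considered the larger \emph{uniform} domain, in which earlier slots are still weakly better but an agent may be indifferent within any intervals of slots. They proved that on this domain:
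\begin{itemize}
\item for $n \geq 3$, an ex post efficient and envy-free mechanism cannot be weakly strategyproof; and
\item for $n \geq 4$, an ordinally efficient mechanism that treats equals equally cannot be strategyproof.
\end{itemize}

The second statement is their main theorem, and our purpose is to simplify its proof. The original argument works with eight four-agent profiles joined by ten changes of report, in which all four agents take part. It solves for the assignment matrix at seven of the profiles, in two cases up to free parameters, and finds that the eighth admits no feasible matrix. Larger markets are then reduced to this case by adding agents and objects.

Our proof uses seven profiles joined by six changes of report, all made by the same two agents. It follows only the first object and the last two, it needs no matrix to be solved for, and it applies directly to every $n \geq 4$. The main change is to give all the other agents an ordering that ties the last two objects. Ordinal efficiency then forbids them the second-to-last object whenever one of the two distinguished agents may receive the last one, and two crude bounds show that this rule must be broken. For $n=4$ the price is one additional ordering: we use four where~\cite{SY} uses three.

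The two elementary tools that we need are not new. Both are used in~\cite{SY}, and the method of carrying probabilities from one profile to the next goes back at least to~\cite{BM01}. The consequence of strategyproofness that we use is the upper-contour strategyproofness of Chun and Yun~\cite{CY}, which corresponds to the upper and lower invariance of Mennle and Seuken~\cite{MS}. The first step of our main proof, in which two agents disagree with the rest about the last two objects, has a counterpart for strict preferences at the start of the eight-profile proof in~\cite{MS}. Other impossibility results are known for restricted strict preferences~\cite{CC} and for unrestricted weak preferences~\cite{ALR,KS}; their proofs use profiles outside the uniform domain. On the uniform domain itself, Hosseinzadeh Ranjbar and Feizi~\cite{HF} consider a different fairness requirement, the equal division lower bound. We have not seen the full text of that paper, and our comparison is with~\cite{SY}, the shortest earlier proof of the theorem that we know.

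\section{Preliminaries}

\subsection{Model and Definitions}

The agents are $1,\ldots,n$ and the objects are $o_1,\ldots,o_n$. Agent $i$ has a complete and transitive preference $\succsim_i$ over the objects, with strict part $\succ_i$. The \emph{uniform domain} consists of the orderings that satisfy
\[ o_1 \succsim_i o_2 \succsim_i \cdots \succsim_i o_n. \]
Such an ordering is determined by its \emph{cuts}, the indices $k \leq n-1$ with $o_k \succ_i o_{k+1}$. We display an ordering by listing the objects from best to worst, with tied objects enclosed in braces.

An \emph{assignment} is a doubly stochastic matrix $P=(p_{ik})$, where $p_{ik}$ is the probability that agent $i$ receives $o_k$. It is a \emph{matching} if all its entries are $0$ or $1$. We say that $i$ \emph{holds} $o_k$ if $p_{ik}>0$, and we write
\[ F_i(k) = p_{i1}+\cdots+p_{ik}. \]
A \emph{mechanism} chooses an assignment for every profile of orderings from the uniform domain.

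Lotteries are compared by stochastic dominance. On this domain, an agent \emph{weakly prefers} one lottery to another if, at each of her cuts $k$, it gives at least as much probability to $\{o_1,\ldots,o_k\}$. She \emph{strictly prefers} it if, in addition, one of these inequalities is strict.

\subsection{Desirable Properties}

A mechanism has one of the first four properties below if every assignment that it chooses does.

\paragraph{Ordinal Efficiency (OE).} No other assignment is weakly preferred by all agents and strictly preferred by some agent.

\paragraph{Ex post Efficiency.} The assignment is a convex combination of Pareto efficient matchings.

\paragraph{Envy-Freeness.} For all agents $i,j$ and every cut $k$ of agent $i$, we have $F_i(k) \geq F_j(k)$.

\paragraph{Equal Treatment of Equals (ETE).} If $i$ and $j$ have the same ordering, then $F_i(k)=F_j(k)$ at every cut $k$ of that ordering.

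\paragraph{Strategyproofness (SP).} Whatever the others report, each agent weakly prefers the lottery she gets by telling the truth to the lottery she gets from any other report. \emph{Weak strategyproofness} asks only that no false report give her a lottery that she strictly prefers.

\subsection{Two Standard Observations}

\begin{lemma}\label{lem:inv}
Under a strategyproof mechanism, if agent $i$ alone changes her report, and $k$ is a cut of both the old and the new report, then $F_i(k)$ does not change.
\end{lemma}
\begin{proof}
Either report could be her true ordering, so SP gives an inequality in each direction.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $P$ be an ordinally efficient assignment or a Pareto efficient matching, and let agent $i$ be indifferent between two objects $o_k$ and $o_l$.
\begin{enumerate}
\item[(a)] If $i$ holds $o_k$, then no agent who strictly prefers $o_k$ to $o_l$ holds $o_l$.
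\item[(b)] If all the other agents strictly prefer $o_k$ to $o_l$, then $i$ does not hold $o_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), suppose that such an agent $j$ holds $o_l$. Let $i$ give $j$ an amount $\min(p_{ik},p_{jl})$ of $o_k$ in return for the same amount of $o_l$. This helps $j$ and hurts nobody, and it turns a matching into a matching, so it contradicts efficiency. For (b), if $p_{ik}>0$ then $p_{il}<1$, so another agent holds $o_l$, contrary to (a).
\end{proof}

\section{Main Results}

We name four orderings: the strict one, and those with a tie at the top, in the middle, and at the bottom.
\[
\begin{array}{ll}
S: & o_1,\ o_2,\ \ldots,\ o_n\\[2pt]
T: & \{o_1\ o_2\},\ o_3,\ \ldots,\ o_n\\[2pt]
M: & o_1,\ \{o_2\ \ldots\ o_{n-1}\},\ o_n\\[2pt]
B: & o_1,\ \ldots,\ o_{n-2},\ \{o_{n-1}\ o_n\}
\end{array}
\]
For $n=4$, the first three are the orderings used in~\cite{SY}.

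\subsection{Impossibility with Envy-Freeness}

We begin with the easier result, which is not needed for the main theorem. For $n=3$ the two profiles below are those of~\cite{SY}, up to the names of the agents. We only observe that one formula covers every $n$.

\begin{theorem}[Sethuraman and Ye]\label{thm:ef}
Let $n \geq 3$. No mechanism on the uniform domain is ex post efficient, envy-free, and weakly strategyproof.
\end{theorem}
\begin{proof}
Take an ex post efficient and envy-free mechanism. Let agent 2 report $o_1,\{o_2 \ldots o_n\}$, let agents $3,\ldots,n$ report $S$, and let agent 1 report $S$ or $T$. Lemma~\ref{lem:swap}(b) passes to convex combinations, so it applies to both outcomes. In particular, agent 2 holds none of $o_2,\ldots,o_{n-1}$. All the other agents have cuts at $2,\ldots,n-1$, so envy-freeness gives
\[ F_1(k) = \frac{k-p_{21}}{n-1} \qquad (2 \leq k \leq n-1). \]
If agent 1 reports $S$, then everyone has a cut at 1, and $p_{21}=1/n$ by envy-freeness. If she reports $T$, then she does not hold $o_1$ by Lemma~\ref{lem:swap}(b), and envy-freeness among the others gives $p_{21}=1/(n-1)$. So when her true ordering is $T$, reporting $S$ strictly increases $F_1(k)$ at every one of her cuts.
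\end{proof}

\subsection{Impossibility with Equal Treatment of Equals}

\begin{theorem}[Sethuraman and Ye]\label{thm:main}
Let $n \geq 4$. No mechanism on the uniform domain satisfies ordinal efficiency, equal treatment of equals, and strategyproofness.
\end{theorem}
\begin{proof}
Suppose that some mechanism has all three properties. Agents $3,\ldots,n$ report $B$ throughout, and $(X,Y)$ denotes the profile in which agent 1 reports $X$ and agent 2 reports $Y$. Let $a_i$, $c_i$ and $d_i$ be agent $i$'s probabilities of $o_1$, $o_{n-1}$ and $o_n$ at the profile under discussion. Since $n \geq 4$:
\begin{itemize}
\item $S$, $M$ and $B$ have a cut at $1$, and $a_i = F_i(1)$;
\item $S$, $T$ and $B$ have a cut at $n-2$, and $c_i+d_i = 1-F_i(n-2)$;
\item $S$, $T$ and $M$ have a cut at $n-1$, and $d_i = 1-F_i(n-1)$.
\end{itemize}
By Lemma~\ref{lem:inv}, an agent who switches between two of the orderings on one of these lines keeps the quantity on that line. This is what ``by SP'' means below. We also use Lemma~\ref{lem:swap}(a) in the following form:
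\begin{equation}\label{eq:key}
\text{if agent } i \in \{1,2\} \text{ reports } S \text{ or } T \text{ and } d_i>0, \text{ then } c_1+c_2=1.
\end{equation}
Indeed, such an agent holds $o_n$ and strictly prefers $o_{n-1}$. Agents $3,\ldots,n$ are indifferent between these two objects, so none of them holds $o_{n-1}$. We show that (\ref{eq:key}) fails at $(T,M)$.

\medskip\noindent
\emph{Step 1. At $(S,S)$, we have $a_2=1/n$ and $d_2=0$.}
At $(B,B)$, ETE gives every agent
\[ a_i = \frac1n, \qquad c_i+d_i=\frac2n. \]
At $(S,B)$, agent 1 keeps these values by SP. The others share the remainder equally by ETE, so they keep them too. At $(S,S)$, agent 2 keeps them by SP, and agent 1 has them by ETE. If $d_2>0$ at this profile, then $c_1+c_2<4/n \leq 1$, contrary to (\ref{eq:key}).

\medskip\noindent
\emph{Step 2. At $(S,M)$, we have $c_1 \leq 1/n$.}
By SP, agent 2 still has $a_2=1/n$ and $d_2=0$. She is indifferent between $o_{n-1}$ and each of $o_2,\ldots,o_{n-2}$, while everyone else strictly prefers the latter objects. By Lemma~\ref{lem:swap}(b) she holds none of $o_2,\ldots,o_{n-2}$. Hence $c_2=1-1/n$, which leaves at most $1/n$ for agent 1.

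\medskip\noindent
\emph{Step 3. At $(T,M)$, we have}
\[ c_1 \leq \frac1n, \qquad c_1+d_1 \geq \frac1{n-1}, \qquad a_2=\frac1{n-1}. \]
Each of these comes by SP from a neighboring profile.
\begin{itemize}
\item Switching from $S$ to $T$ preserves both $c_1+d_1$ and $d_1$, and hence $c_1$. So the first bound follows from Step 2.
\item At $(B,M)$, agent 2 takes at most one unit of the last two objects, and the other $n-1$ agents share the rest equally by ETE. So $c_1+d_1 \geq 1/(n-1)$, and this persists when agent 1 switches to $T$.
\item At $(T,B)$, agent 1 alone is indifferent between $o_1$ and $o_2$, so she does not hold $o_1$ by Lemma~\ref{lem:swap}(b). Then $a_2=1/(n-1)$ by ETE, and this persists when agent 2 switches to $M$.
\end{itemize}

\noindent
Since $c_2 \leq 1-a_2$, Step 3 shows that at $(T,M)$
\[ d_1 \geq \frac1{n-1}-\frac1n > 0
\qquad\text{and}\qquad
c_1+c_2 \leq \frac1n+1-\frac1{n-1} < 1, \]
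which contradicts (\ref{eq:key}).
\end{proof}

The diagram below records the six changes of report, each labeled by the agent who makes it.
\[
\begin{array}{ccccccccccc}
 & & & & & & & & (B,M) & & \\
 & & & & & & & & \big\downarrow{\scriptstyle 1} & & \\
(B,B) & \xrightarrow{\ 1\ } & (S,B) & \xrightarrow{\ 2\ } & (S,S) & \xrightarrow{\ 2\ } & (S,M) & \xrightarrow{\ 1\ } & (T,M) & \xleftarrow{\ 2\ } & (T,B)
\end{array}
\]
The incentives of agents $3,\ldots,n$ play no role. For every $n \geq 4$, the impossibility therefore remains when these agents are publicly known to have the ordering $B$, agent 1 is restricted to $\{S,T,B\}$, and agent 2 is restricted to $\{S,M,B\}$.

\end{document}
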